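\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\NSW}{NSW}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf Computing Feasible EF1 Allocations with\\ High Nash Welfare from Optimization Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible goods among agents with additive valuations, where each agent has her own downward-closed family of feasible bundles and leftover goods form a charity. Lim and Teh showed that an allocation satisfying feasible envy-freeness up to one good (FEF1) can be computed efficiently if every agent can name an almost optimal feasible subset of any set of goods. To guarantee high Nash welfare as well, their algorithm must be handed a good allocation to start from. We ask whether the same oracles suffice without such advice, and show that they do. With polynomially many calls, a deterministic algorithm finds an allocation that is FEF1 and approximately envy-free up to any good, and whose guaranteed fraction of the maximum Nash welfare approaches $1/4$ as the oracles become exact. The algorithm repeats a descending auction and learns its prices from the outcomes. Under generalized assignment constraints, it improves the polynomial-time guarantee of Lim and Teh from $1/(12+\varepsilon)$ to $1/(4+\varepsilon)$. If, in addition, no good takes up more than a $\sigma$ fraction of a budget, we obtain $1/(2+4\sigma+\varepsilon)$; the limit $1/2$ is optimal for allocations that are nearly envy-free up to any good. Under general downward-closed constraints, FEF1 alone may already cost half of the Nash welfare.
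\end{abstract}

\section{Introduction}

A central goal of fair division is to share resources in a way that is both fair and efficient. For indivisible goods and additive valuations, the two aims go well together: an allocation maximizing the \emph{Nash welfare}, the geometric mean of the utilities, is envy-free up to one good \citep{caragiannis2019unreasonable}. In practice, however, a recipient cannot accept every bundle. A food pantry has only so much cold storage, and a research group cannot use two telescope slots that overlap in time. The first restriction is an example of \emph{generalized assignment constraints}, under which an agent has a budget and her own size for each good \citep{barman2023gap}. Both restrictions are \emph{hereditary}, meaning that any part of an acceptable bundle is acceptable.

Under such constraints, some goods may have to remain in a \emph{charity}, and an agent can only complain about sets that she could accept. An allocation is \emph{feasibly envy-free up to one good (FEF1)} if every such subset of another bundle, or of the charity, is worth no more to her than her own bundle once its best good is discarded. Maximizing the Nash welfare no longer ensures this property \citep{wu2021budget}. Nevertheless, building on work of \citet{hu2026ef1}, \citet{lim2026fef1} showed that FEF1 allocations can be computed under arbitrary hereditary constraints. Apart from the values and from feasibility tests, their algorithm needs only one kind of information: it shows an agent a set of goods, and she names a feasible subset of almost maximum value.

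Their welfare guarantees require more. They convert any \emph{given} allocation into a fair one at the cost of about half of its Nash welfare, but the given allocation must come from elsewhere. For generalized assignment constraints, they obtain it from an approximation algorithm for submodular valuations, and the losses of the successive steps multiply to a factor of $12+\varepsilon$. For general hereditary constraints, no guarantee relative to the optimum is given. This leads to the question that we study.
\begin{quote}
\emph{Are the oracles that suffice for fairness also enough to secure a constant fraction of the maximum Nash welfare?}
\end{quote}

There is reason for doubt. The best feasible value that an agent can extract from a set is a fractionally subadditive (XOS) function of that set, and need not be submodular. For general XOS valuations and $n$ agents, approximating the Nash welfare within $n^{1-\varepsilon}$ takes exponentially many value queries \citep{barman2020tight}. The constant-factor algorithm of \citet{dobzinski2024subadditive} uses demand queries, in which an agent trades value against prices, whereas the oracles above accept no prices. We show that the answer is positive all the same, with a factor close to $4$.

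\subsection{Our Results}

Throughout, valuations are nonnegative and additive, and fairness is required towards other agents and towards the charity. Besides being FEF1, our allocations approximately satisfy \emph{FEFx}, the feasible version of envy-freeness up to any good. Section~\ref{sec:prelim} contains the definitions.

In Section~\ref{sec:auction}, we turn the procedure of \citet{lim2026fef1} into a descending auction. Each agent has a \emph{level}, which is a lower bound on her utility, and she bids for each good its value divided by her level. An agent is shown only those goods in the charity for which her bid reaches the price. Levels rise and prices fall, so a bundle that was fair and cheap when it was formed remains so. For every monotone rule for setting prices, the auction ends after a number of updates that is bounded independently of the values, and a single linear inequality certifies its Nash welfare (Theorem~\ref{thm:auction}).

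In Section~\ref{sec:hereditary}, we find suitable prices without knowing a good allocation. The price of a good is half of a weighted average of the bids for it, and each good adjusts its weights after every run of the auction. We prove that some run has high Nash welfare. With $m$ goods and $(1-\delta)$-approximate oracles for $\delta\le 1/(2m)$, which is the accuracy that \citet{lim2026fef1} require for fairness alone, we obtain a $(1-\delta)^3/(4+\varepsilon)$ fraction of the optimum under arbitrary hereditary constraints (Theorem~\ref{thm:main}). This gives a $1/(4+\varepsilon)$ fraction in polynomial time for generalized assignment constraints and for intersections of two matroids (Corollary~\ref{cor:gap}).

In Section~\ref{sec:small}, we consider generalized assignment constraints in which no useful good occupies more than a $\sigma$ fraction of a budget. The values remain arbitrary, and the budgets may be binding. A different price rule, read off from a sparse solution of a linear program, yields a $1/(2+4\sigma+\varepsilon)$ fraction of the optimum (Theorem~\ref{thm:small}). As $\sigma$ tends to zero, this matches the best fraction for which nearly FEFx allocations are guaranteed to exist.

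Finally, in Section~\ref{sec:limits}, we show that under hereditary constraints, the barrier of $1/2$ applies to FEF1 itself (Proposition~\ref{prop:half}). Table~\ref{tab:results} collects these results.

\begin{table}[t]
\caption{Fractions of the maximum Nash welfare attained efficiently together with FEF1 and approximate FEFx, for nonnegative additive valuations. The last row is an upper bound that holds regardless of running time.}
\label{tab:results}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}X l l@{}}
\toprule
Constraints & Fraction & Reference\\
\midrule
Generalized assignment & $1/(12+\varepsilon)$ & \citet[Thm.~5.4]{lim2026fef1}\\
Hereditary, $(1-\delta)$-approximate oracles, $\delta\le 1/(2m)$ & $(1-\delta)^3/(4+\varepsilon)$ & Theorem~\ref{thm:main}\\
Generalized assignment; intersections of two matroids & $1/(4+\varepsilon)$ & Corollary~\ref{cor:gap}\\
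Generalized assignment, sizes at most $\sigma$ times the budget & $1/(2+4\sigma+\varepsilon)$ & Theorem~\ref{thm:small}\\
\midrule
Hereditary, even if only FEF1 is required & at most $1/2$ & Proposition~\ref{prop:half}\\
\bottomrule
\end{tabularx}
\end{center}
\end{table}

\subsection{Related Work}

Fair division with budgets and a charity was initiated by \citet{wu2021budget}, and \citet{barman2023gap} allowed sizes to depend on the agent. The algorithms of \citet{hu2026ef1} and \citet{lim2026fef1} refine the minimal envied subsets of \citet{chaudhury2021charity}. The paper of Lim and Teh is the closest to ours, and it poses the improvement of the factor $12+\varepsilon$ as an open problem. We use the shrinking and repair steps of these two papers, as well as Lim and Teh's rule of offering a shrunken set first to the agent who proposed it.

The usual route to fairness with high Nash welfare is to approximate the optimum first and restore fairness afterwards \citep{caragiannis2019donating,garg2023nsw,feldman2024tradeoffs,barman2024subadditive}. For notions close to envy-freeness up to any good, the second step doubles the approximation factor. For submodular valuations, the first step can be done within $4+\varepsilon$ \citep{garg2023nsw}, or within $3.56+\varepsilon$ using randomization \citep{bei2026nsw}. With the latter algorithm, the method of \citet{lim2026fef1} gives factors of about $10.68$ for generalized assignment constraints and $7.12$ for one matroid per agent. Even if fairness is dropped, their relaxation gives only about $7.12$ for generalized assignment constraints. Approximation under cardinality constraints was studied by \citet{gokhale2024capacities}.

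Several of our ingredients are adapted from other settings. Starting from a matching of maximum product is standard for the Nash welfare \citep[e.g.,][]{garg2023nsw}, and our treatment of valuable single goods is a multiplicative form of the reverse auction of \citet{bertsekas1993reverse}. Charging half of a good's average contribution to welfare comes from posted-price mechanisms \citep{feldman2015posted}. The weights are learned by the multiplicative weights method \citep{arora2012mw}. Our upper bound on the optimum is a form of the spending-restricted relaxation of \citet{cole2018nsw}; see also \citet{cole2017convex} and the convex programming approach of \citet{feng2026convex}.

\section{Preliminaries}
\label{sec:prelim}

There is a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m\ge1$ goods. Agent $i$ has a rational value $v_i(g)\ge0$ for each good $g$. Values, and later sizes, bids, and prices, are extended to sets by summation. Her \emph{feasible} bundles form a family $\F_i\subseteq 2^M$ that is \emph{hereditary}, i.e., nonempty and closed under taking subsets. Under \emph{generalized assignment constraints}, $\F_i=\{S:s_i(S)\le B_i\}$ for sizes $s_i(g)>0$ and a budget $B_i\ge0$. We write $\OPT_i(D):=\max\{v_i(S):S\subseteq D,\ S\in\F_i\}$.

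An \emph{allocation} $\cA$ consists of disjoint bundles $A_i\in\F_i$, and the remaining goods form the \emph{charity} $C$. The utility of agent $i$ is $u_i:=v_i(A_i)$. The Nash welfare is $\NSW(\cA):=(\prod_iu_i)^{1/n}$, and $\NSW^*$ denotes its maximum over all allocations, fair or not. The \emph{targets} of agent $i$ are the charity and the bundles of the other agents.

\begin{definition}[FEF1 and FEFx]
An allocation is \emph{FEF1} if $u_i\ge v_i(Y)-\max_{g\in Y}v_i(g)$ whenever $Y\in\F_i$ is a nonempty subset of a target of agent $i$. For $\gamma\in[0,1]$, it is \emph{$\gamma$-FEFx} if $u_i\ge\gamma\cdot v_i(Y)$ whenever $Y\in\F_i$ is a proper subset of a target of agent $i$. Either property holds \emph{between agents} if it holds for the targets other than the charity.
\end{definition}

Fix a rational $\delta\in(0,1/(2m)]$, and put $\alpha:=1-\delta$ and $\beta:=\alpha^2$. In the \emph{oracle model} of \citet{lim2026fef1}, the values are given explicitly. Each family $\F_i$ is accessed through a membership oracle and an \emph{$\alpha$-approximate optimization oracle}, which maps $D\subseteq M$ to a feasible set $K_i(D)\subseteq D$ with $v_i(K_i(D))\ge\alpha\OPT_i(D)$. Since $\beta\ge1-1/m$, every nonempty $Y\subseteq M$ satisfies
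\begin{equation}
\label{eq:slack}
v_i(Y)-\max_{g\in Y}v_i(g)\le\beta\cdot v_i(Y).
\end{equation}

Given positive numbers $w_1,\dots,w_n$, called \emph{levels}, agent $i$ \emph{desires} a set $T$ if $T\in\F_i$ and $\alpha v_i(T)>w_i$. We need three tools from \citet{lim2026fef1}. The first is their Lemma~3.3 with levels in place of utilities, so we recall its proof.

\begin{lemma}[Shrinking]
\label{lem:shrink}
Suppose that agent $t$ desires $Z$. With $O(n)$ oracle calls and polynomially many operations, one can find a set $T\subseteq Z$ that some agent desires and such that every $Y\subsetneq T$ satisfies $\alpha v_t(Y)\le w_t$, as well as $\beta v_i(Y)\le w_i$ for every agent $i$ with $Y\in\F_i$.
\end{lemma}

\begin{proof}
Start with $T=Z$ and visit each agent $i$ once. If $T\notin\F_i$, replace $T$ by $K_i(T)$ if she desires this set; if she does not, then $\beta\OPT_i(T)\le w_i$. If now $T\in\F_i$, delete her least valuable good from $T$ as long as she desires the remainder; afterwards $\alpha v_i(Y)\le w_i$ for all $Y\subsetneq T$. The set $T$ is always desired by some agent, and the bounds survive later shrinking. As $Z\in\F_t$, the second bound applies to $t$.
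\end{proof}

\begin{lemma}[{\citealp[Lemma~3.6]{lim2026fef1}; see also \citealp[Lemma~4.2]{hu2026ef1}}]
\label{lem:windows}
For each agent $i$, there is a set $P_i$ of at most $m(m-1)/2$ numbers that meets the interval $[v_i(T)-\max_{g\in T}v_i(g),\ v_i(T)-\min_{g\in T}v_i(g)]$ for every $T\subseteq M$ with $|T|\ge2$.
\end{lemma}

\begin{lemma}[{\citealp[Lemmas~3.4, 3.5, 3.9 and Theorem~3.7]{lim2026fef1}}]
\label{lem:complete}
An allocation that is FEF1 and $\beta$-FEFx between agents can be turned into an FEF1 and $\beta$-FEFx allocation in which no agent is worse off. This takes $O(n^2(m^2+m/\delta))$ oracle calls and a number of operations polynomial in $n$, $m$, and $1/\delta$.
\end{lemma}

We make two simplifications. First, we reset $v_i(g)$ to $0$ whenever $\{g\}\notin\F_i$, which changes the value of no feasible set. Then $\NSW^*>0$ if and only if the agents can be matched to distinct goods that they value positively. If there is no such matching, all our welfare guarantees are trivial, and we apply Lemma~\ref{lem:complete} to the empty allocation. Hence, second, we assume that $\NSW^*>0$, and in particular that $m\ge n$.

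A \emph{fractional assignment} is a nonnegative matrix $y=(y_{ig})_{i\in N,g\in M}$ with $\sum_iy_{ig}\le1$ for each good $g$. We fix an allocation $\cO=(O_1,\dots,O_n)$ of maximum Nash welfare in which no agent holds a good that she values at zero, and denote its incidence matrix by $y^*$. Let $\varphi(a):=a$ for $0\le a\le1$ and $\varphi(a):=1+\ln a$ for $a>1$, and define
\[
f_i(y,\lambda):=\ln\lambda-1+\sum_{g\in M}y_{ig}\,\varphi\big(v_i(g)/\lambda\big),
\qquad
\Psi(y):=\sum_{i\in N}\inf_{\lambda>0}f_i(y,\lambda).
\]
The function $\varphi$ is increasing and concave with $\varphi(0)=0$, and is therefore subadditive. It also satisfies $1+\ln a\le\varphi(a)\le a$ and $a\varphi'(a)=\min\{a,1\}$ for $a>0$. Thus $f_i(y^*,\lambda)\ge\ln\lambda-1+\varphi(v_i(O_i)/\lambda)\ge\ln v_i(O_i)$ for every $\lambda$, and so
\begin{equation}
\label{eq:relax}
\Psi(y^*)\ge n\ln\NSW^*.
\end{equation}

\section{A Descending Auction}
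\label{sec:auction}

This section develops the subroutine behind both of our algorithms. At levels $w=(w_1,\dots,w_n)$, the \emph{bid} of agent $i$ for good $g$ is $b_i(g):=v_i(g)/w_i$. A \emph{price rule} assigns to every vector of levels a price $p(g)\ge0$ for each good, in such a way that raising a level never raises a price. Unless stated otherwise, bids and prices refer to the current levels. For the current allocation, let
\[
U:=\bigcup_{j:\,|A_j|\ge2}A_j,\qquad L:=U\cup C,\qquad D_i:=\{g\in C:b_i(g)\ge p(g)\}.
\]
Thus $L$ contains all goods except those that form a bundle on their own.

\begin{theorem}
\label{thm:auction}
In the oracle model with $\NSW^*>0$, and for every price rule, Algorithm~\ref{alg:auction} stops after at most $J:=n\big(m(m+1)/2+n\ln(2m)/\delta\big)$ updates. Its final allocation $\cA$ and levels $w$ have the following properties.
\begin{enumerate}
\item[(i)] $\cA$ is FEF1 and $\beta$-FEFx between agents.
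\item[(ii)] For every agent $i$, we have $\OPT_i(D_i)\le w_i/\beta$, and $b_i(g)\le1$ for all $g\in L$.
\item[(iii)] Let $c\ge1$ and $\rho\ge2c$. If a fractional assignment $y$ satisfies
\begin{equation}
\label{eq:certificate}
\sum_{i\in N}\sum_{g\in L}y_{ig}b_i(g)\ \le\ c\cdot p(U)+(\rho-c)n,
\end{equation}
then $\NSW(\cA)\ge(\alpha/\rho)\cdot e^{\Psi(y)/n}$.
\end{enumerate}
\end{theorem}

\subsection{The Algorithm}

The auction begins with one good per agent, and with the highest levels at which each agent bids at least $1$ for her good and is not outbid.

\begin{lemma}
\label{lem:start}
In strongly polynomial time, one can find distinct goods $\mu_1,\dots,\mu_n$ and levels $w^0$ such that the bids $b_i^0(g):=v_i(g)/w_i^0$ and their maxima $q(g):=\max_ib^0_i(g)$ satisfy the following.
\begin{enumerate}
\item[(S1)] $b_j^0(\mu_j)=q(\mu_j)\ge1$ for every agent $j$.
\item[(S2)] $q(g)\le1$ for every good $g\notin\{\mu_1,\dots,\mu_n\}$.
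\item[(S3)] Every nonempty $X\subseteq N$ contains an agent $j$ such that $q(\mu_j)=1$ or $q(\mu_j)=b_i^0(\mu_j)$ for some $i\notin X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose distinct goods maximizing $\prod_jv_j(\mu_j)$, by running the Hungarian method with products in place of sums. Form a directed graph on $N$ and a sink. It has an arc from $j$ to the sink of weight $v_j(\mu_j)$, and an arc from $j$ to $i\ne j$ of weight $v_j(\mu_j)/v_i(\mu_j)$ whenever $v_i(\mu_j)>0$. The weight of a path or cycle is the product of the weights of its arcs. No cycle has weight below $1$, since passing the goods along its arcs would improve the matching. Hence the Bellman--Ford algorithm computes the minimum weight $w_j^0>0$ of a path from $j$ to the sink.

The arcs leaving $j$ give $w^0_j\le v_j(\mu_j)$ and $w_j^0\le w_i^0v_j(\mu_j)/v_i(\mu_j)$, which is (S1). For (S2), give an unmatched good $g$ to agent $j$, pass the goods along a simple minimum-weight path from $j$, and discard the good that reaches the sink. This multiplies the product of the values by $v_j(g)/w_j^0$, which must therefore be at most $1$. For (S3), take a minimum-weight path from any agent in $X$ to the sink. For the first arc on this path that leaves $X$, the corresponding inequality above is an equality.
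\end{proof}

The auction is stated as Algorithm~\ref{alg:auction}. A good in the charity that attracts a bid above $1$ goes to its highest bidder. If there is no such good, each agent $i$ is shown the set $D_i$. A desired answer is then shrunk and, if necessary, repaired as in \citet{hu2026ef1} and \citet{lim2026fef1}. The level of the recipient rises by a factor of at most $1/\alpha$, however valuable her new bundle is. She may therefore later trade this bundle for a worse one, so that utilities, unlike levels, need not be monotone. This allows a valuable good to move on to an agent who needs it more.

\begin{algorithm}[t]
\caption{The descending auction for a given price rule}
\label{alg:auction}
\begin{algorithmic}[1]
\State $A_i\gets\{\mu_i\}$ and $w_i\gets w_i^0$ for every $i\in N$ (Lemma~\ref{lem:start}), and $C\gets M\setminus\{\mu_1,\dots,\mu_n\}$
\Loop
  \If{some $g\in C$ has $\max_ib_i(g)>1$}
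    \State $S\gets\{g\}$, and $r\gets$ an agent with the highest bid for $g$ \Comment{singleton update}
  \Else
    \State $Z_i\gets K_i(D_i)$ for every $i\in N$
    \If{no agent $i$ desires $Z_i$}
      \State \Return $\cA$ and $w$
    \EndIf
    \State $t\gets$ an agent who desires $Z_t$, and $T\gets$ the subset of $Z_t$ given by Lemma~\ref{lem:shrink}
    \If{some agent $r$ has $T\in\F_r$ and $w_r<v_r(T)-\max_{g\in T}v_r(g)$}
      \State fix such an $r$, and let $S$ be $T$ without a good of least value to $r$ \Comment{repair}
    \Else
      \State $S\gets T$, and $r\gets$ an agent who desires $T$, with $r=t$ if possible \Comment{ordinary update}
    \EndIf
  \EndIf
  \State $C\gets(C\setminus S)\cup A_r$, \ $A_r\gets S$, \ and $w_r\gets\min\{w_r/\alpha,\ v_r(S)\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

Write $z_j:=u_j/w_j$ for the factor by which the utility of agent $j$ exceeds her level. Parts (c) and (d) of the next lemma say that a bundle can be expensive only if this factor is correspondingly large.

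\begin{lemma}
\label{lem:invariants}
Every update keeps the allocation feasible and strictly raises the level of its recipient. Moreover, the following statements hold at all times for all agents $i$ and $j$.
\begin{enumerate}
\item[(a)] $z_j\ge1$.
\item[(b)] Every nonempty $Y\subseteq A_j$ with $Y\in\F_i$ satisfies $v_i(Y)-\max_{g\in Y}v_i(g)\le w_i$, and also $\beta v_i(Y)\le w_i$ if $Y\ne A_j$.
\item[(c)] If $A_j=\{g\}$, then $\alpha b_i(g)\le z_j$.
\item[(d)] If $|A_j|\ge2$, then $b_i(g)\le1$ for all $g\in A_j$, and $\alpha p(A_j)\le\min\{z_j,2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements hold initially by (S1). While agent $j$ keeps her bundle, $z_j$ is constant, levels do not fall, and bids and prices do not rise. Hence it suffices to verify the statements for the new bundle $S$ of an update, and we may do so using the levels, bids, and prices from before the update.

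In all three kinds of update, $S\subseteq C$, $S\in\F_r$, and $b_r(S)>1$. Indeed, a good of positive value is feasible on its own; in a repair, $v_r(S)\ge v_r(T)-\max_{g\in T}v_r(g)>w_r$; and in an ordinary update, $r$ desires $S$. The level of $r$ therefore rises, and her new ratio is
\begin{equation}
\label{eq:ratio}
z_r=\max\{\alpha b_r(S),\,1\}.
\end{equation}
This proves (a). For a singleton update, (b) is trivial, and (c) follows from~\eqref{eq:ratio} because $r$ has the highest bid.

Consider a repair or an ordinary update. All bids for goods in $C$ are at most $1$. This gives the first part of (d), and it shows that $|S|\ge2$, so (c) does not apply. For $Y\subsetneq T$, statement (b) follows from Lemma~\ref{lem:shrink} and~\eqref{eq:slack}. The case $Y=T$ arises only in an ordinary update, where $Y=S$ and the failure of the repair test is the required inequality.

It remains to bound the price. Since $S\subseteq D_t$, we have $p(S)\le b_t(S)$. If $S\ne T$, then $\alpha b_t(S)\le1$ by Lemma~\ref{lem:shrink}. The same holds if $S=T$ and $t$ does not desire $T$, because $T\in\F_t$. Otherwise, $S=T$ and $r=t$, and for any $g\in T$ we obtain
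\[
\alpha p(S)\le\alpha b_t(T)=z_r
\qquad\text{and}\qquad
\alpha b_t(T)=\alpha b_t(T\setminus\{g\})+\alpha b_t(g)\le2.\qedhere
\]
\end{proof}

\subsection{Bounding the Number of Updates}

Levels need not be values of bundles, so we cannot count updates by counting attainable utilities. Instead, we use (S3) to show that no level moves far from where it started.

\begin{lemma}
\label{lem:count}
At all times, $w_i\le(2m)^nw_i^0$ for every agent $i$. Consequently, there are at most $J$ updates.
\end{lemma}

\begin{proof}
Let $g_i$ be a good that agent $i$ values most in her current bundle. Then
\begin{equation}
\label{eq:top}
2m\cdot b_i(g_i)\ge\max\big\{1,\ \max_{k\in N}b_k(g_i)\big\}.
\end{equation}
If $|A_i|=1$, this follows from Lemma~\ref{lem:invariants}(a) and (c), as $b_i(g_i)=z_i$ and $\alpha\ge1/2$. If $|A_i|\ge2$, then $b_i(g_i)\ge1/m$ by (a), and the right-hand side equals $1$ by (d).

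Let $\kappa_i:=w_i/w_i^0$, and suppose that some $\kappa_i$ exceeds $(2m)^n$. As there are only $n-1$ other agents, there is a number $\Gamma\in\{1,2m,\dots,(2m)^{n-1}\}$ such that no $\kappa_k$ lies in $(\Gamma,2m\Gamma]$. The set $X:=\{i:\kappa_i>2m\Gamma\}$ is nonempty, and $\kappa_k\le\Gamma$ for $k\notin X$. By~\eqref{eq:top}, every $i\in X$ satisfies
\[
q(g_i)\ \ge\ \kappa_ib_i(g_i)\ >\ \Gamma\cdot\max\big\{1,\ \max_{k\in N}b_k(g_i)\big\}.
\]
Hence $q(g_i)>1$, and $q(g_i)>b_k^0(g_i)$ for all $k\notin X$. By (S2) and (S1), we have $g_i=\mu_j$ for some $j\in X$. Since the goods $g_i$ are distinct, $\{g_i:i\in X\}=\{\mu_j:j\in X\}$. This contradicts (S3).

It follows that at most $n\ln(2m)/\ln(1/\alpha)\le n\ln(2m)/\delta$ updates multiply $w_i$ by $1/\alpha$, and these include all ordinary updates of agent $i$. Any other update of hers raises her level from $w_i$ to $v_i(S)$. The interval $(w_i,v_i(S)]$ then contains one of her $m$ values in the case of a singleton update, and a member of $P_i$ in the case of a repair (Lemma~\ref{lem:windows}). These intervals are disjoint, so there are at most $m+m(m-1)/2$ of them.
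\end{proof}

\subsection{Proof of Theorem~\ref{thm:auction}}

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
Lemma~\ref{lem:count} bounds the number of updates, and (i) follows from Lemma~\ref{lem:invariants}(a) and (b). When the algorithm stops, no bid for a good in $C$ exceeds $1$, and $w_i\ge\alpha v_i(K_i(D_i))\ge\beta\OPT_i(D_i)$. Together with Lemma~\ref{lem:invariants}(d), this gives (ii).

For (iii), evaluate each $f_i(y,\cdot)$ at $\lambda=\rho w_i/\alpha$ to obtain
\begin{equation}
\label{eq:dual}
\Psi(y)\le\sum_{i\in N}\ln w_i+n\ln\frac{\rho}{\alpha}-n+\sum_{g\in M}\sum_{i\in N}y_{ig}\,\varphi\Big(\frac{\alpha b_i(g)}{\rho}\Big).
\end{equation}
We show that the double sum is at most $n+\sum_j\ln z_j$. If $A_j=\{g\}$, then by Lemma~\ref{lem:invariants}(c), the good $g$ contributes at most
\[
\varphi(z_j/\rho)\le\varphi(1/\rho)+\ln z_j\le c/\rho+\ln z_j,
\]
where we use $z_j\ge1$ and $\varphi'(a)\le1/a$. By $\varphi(a)\le a$ and~\eqref{eq:certificate}, the goods in $L$ together contribute at most
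\[
\Big(1-\frac c\rho\Big)n+\sum_{j:\,|A_j|\ge2}\frac c\rho\cdot\alpha p(A_j).
\]
Since $c/\rho\le1/2$ and $(a-1)/2\le\ln a$ for $a\in[1,2]$, Lemma~\ref{lem:invariants}(d) bounds the term of agent $j$ in this sum by
\[
\frac c\rho\cdot\min\{z_j,2\}\le\frac c\rho+\frac{\min\{z_j,2\}-1}{2}\le\frac c\rho+\ln z_j.
\]
Thus every agent $j$ accounts for at most $c/\rho+\ln z_j$, and the bound on the double sum follows. As $w_jz_j=u_j$, inequality~\eqref{eq:dual} now gives $\Psi(y)\le\sum_j\ln u_j+n\ln(\rho/\alpha)$, which is (iii).
\end{proof}

Each iteration makes $O(n)$ oracle calls. Every level is obtained from $w_i^0$, or from the value of a set, by at most $J$ divisions by $\alpha$. Hence levels and bids have encoding length polynomial in the input length and $1/\delta$, whichever price rule is used.

\section{Hereditary Constraints}
\label{sec:hereditary}

We can now answer the question from the introduction.

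\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1/(2m)]$ and $\varepsilon\in(0,1)$. Suppose that each agent has a nonnegative additive valuation and a hereditary family, accessed through a membership oracle and a $(1-\delta)$-approximate optimization oracle. Then a deterministic algorithm computes an allocation $\cA$ that is FEF1 and $(1-\delta)^2$-FEFx and satisfies
\[
\NSW(\cA)\ \ge\ \frac{(1-\delta)^3}{4+\varepsilon}\cdot\NSW^*.
\]
The numbers of oracle calls and arithmetic operations are polynomial in $n$, $m$, $1/\delta$, and $1/\varepsilon$.
\end{theorem}

The obvious price rule, which charges the highest bid, does not work. An agent who values all goods equally but can take only one would bid $1$ on the entire charity, and so withhold it from agents who need many of its goods. Ideally, the price of a good would be the bid of its owner in $\cO$. As we do not know this agent, we hedge among the candidates. For a fractional assignment $x$, consider the price rule
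\begin{equation}
\label{eq:half}
p(g):=\frac12\sum_{i\in N}x_{ig}b_i(g).
\end{equation}
The matrix $x$ need not respect the agents' constraints in any way. From the outcome of the auction, define \emph{payoffs}
\[
\pi_{ig}:=
\begin{cases}
-b_i(g) & \text{if } g\in D_i,\\
\phantom{-}b_i(g) & \text{if } g\in L\setminus D_i,\\
\phantom{-}0 & \text{if } g\notin L.
\end{cases}
\]
These lie in $[-1,1]$ by Theorem~\ref{thm:auction}(ii). An agent will lose influence over the price of a good that she was shown and left in the charity, and gain influence over a good in $L$ that she was not shown. Write $\langle y,\pi\rangle:=\sum_{i,g}y_{ig}\pi_{ig}$. The following lemma says that a run can fail only if $y^*$ earns a substantially higher payoff than $x$.

\begin{lemma}
\label{lem:regret}
For every fractional assignment $x$, the outcome of Algorithm~\ref{alg:auction} under the price rule~\eqref{eq:half} satisfies
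\[
\sum_{i\in N}\sum_{g\in L}y^*_{ig}b_i(g)\ \le\ 2p(U)+\frac{2n}{\beta}+\langle y^*-x,\pi\rangle.
\]
\end{lemma}

\begin{proof}
A good $g\in U$ contributes exactly $2p(g)$ to $\langle x,\pi\rangle$. Now let $g\in C$. The agents with $g\notin D_i$ bid less than $p(g)$, so they contribute at most $p(g)$ to the sum $\sum_ix_{ig}b_i(g)=2p(g)$. The agents with $g\in D_i$ therefore contribute at least $p(g)$, and $\sum_ix_{ig}\pi_{ig}\le0$. Hence $\langle x,\pi\rangle\le2p(U)$.

Since $\F_i$ is hereditary, $O_i\cap D_i$ is feasible for agent $i$, so $b_i(O_i\cap D_i)\le1/\beta$ by Theorem~\ref{thm:auction}(ii). Thus
\[
\sum_{i\in N}\sum_{g\in L}y^*_{ig}b_i(g)=\langle y^*,\pi\rangle+2\sum_{i\in N}b_i(O_i\cap D_i)\le\langle y^*,\pi\rangle+\frac{2n}{\beta}.
\]
Adding $2p(U)-\langle x,\pi\rangle\ge0$ to the right-hand side proves the lemma.
\end{proof}

Each good can now be treated as a separate learning problem, whose options are the agents and a dummy agent $0$ with payoff $\pi_{0g}:=0$. The resulting procedure is Algorithm~\ref{alg:learn}.

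\begin{algorithm}[t]
\caption{Learning the prices}
\label{alg:learn}
\begin{algorithmic}[1]
\State $\theta\gets\varepsilon n/(2m)$, \ $R\gets\lceil\ln(n+1)/\theta^2\rceil$, \ and $W_{ig}\gets1$ for all $i\in N\cup\{0\}$ and $g\in M$
\For{$\tau=1,\dots,R$}
  \State $x^\tau_{ig}\gets W_{ig}/\sum_{k=0}^nW_{kg}$ for all $i\in N$ and $g\in M$
  \State run Algorithm~\ref{alg:auction} with the price rule~\eqref{eq:half} for $x^\tau$, obtaining an allocation $\cA^\tau$ and payoffs $\pi^\tau$
  \State $W_{ig}\gets W_{ig}\cdot(1+\theta\pi^\tau_{ig})$ for all $i\in N$ and $g\in M$
\EndFor
\State \Return the result of applying Lemma~\ref{lem:complete} to an allocation $\cA^\tau$ of highest Nash welfare
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the standard estimate for multiplicative weights \citep{arora2012mw}. Fix a good $g$, and let $o\in N\cup\{0\}$ be its owner in $\cO$, where $o=0$ if $g$ is unallocated. Round $\tau$ multiplies $\sum_{k=0}^nW_{kg}$ by $1+\theta\sum_{i\in N}x^\tau_{ig}\pi^\tau_{ig}$. Since $\theta\le1/2$ and $e^{a-a^2}\le1+a\le e^a$ for $|a|\le1/2$, the final weights satisfy
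\[
\exp\Big(\theta\sum_{\tau=1}^R\pi^\tau_{og}-\theta^2R\Big)\ \le\ W_{og}\ \le\ (n+1)\exp\Big(\theta\sum_{\tau=1}^R\sum_{i\in N}x^\tau_{ig}\pi^\tau_{ig}\Big).
\]
Taking logarithms, dividing by $\theta R$, and summing over the goods yields
\[
\frac1R\sum_{\tau=1}^R\langle y^*-x^\tau,\pi^\tau\rangle\le m\Big(\theta+\frac{\ln(n+1)}{\theta R}\Big)\le2m\theta=\varepsilon n.
\]
Hence $\langle y^*-x^\tau,\pi^\tau\rangle\le\varepsilon n$ in some round $\tau$. By Lemma~\ref{lem:regret}, the outcome of this round satisfies~\eqref{eq:certificate} with $y=y^*$, $c=2$, and $\rho=2+2/\beta+\varepsilon$. As $4\le\rho\le(4+\varepsilon)/\beta$, Theorem~\ref{thm:auction}(iii) and~\eqref{eq:relax} give $\NSW(\cA^\tau)\ge\alpha^3\NSW^*/(4+\varepsilon)$. Every round produces an allocation that is FEF1 and $\beta$-FEFx between agents, so Lemma~\ref{lem:complete} applies to the best one and yields the claimed allocation.

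There are $R=O(m^2\log(n+1)/(n\varepsilon)^2)$ rounds, each consisting of at most $J+1$ iterations. The bounds on oracle calls and operations follow.
\end{proof}

\begin{corollary}
\label{cor:gap}
Suppose that valuations are nonnegative and additive, and that each agent has either a generalized assignment constraint or the intersection of two matroids given by independence oracles. For all $\varepsilon,\eta\in(0,1)$, an allocation that is FEF1 and $(1-\eta)$-FEFx and has Nash welfare at least $\NSW^*/(4+\varepsilon)$ can be computed with a number of operations polynomial in $n$, $m$, $1/\varepsilon$, and $1/\eta$. For fixed $\varepsilon$ and $\eta$, the algorithm is strongly polynomial.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/2$ in place of $\varepsilon$ and with $\delta:=\min\{1/(2m),\eta/2,\varepsilon/30\}$. Then $\beta\ge1-\eta$ and $\alpha^3(4+\varepsilon)\ge(1-\varepsilon/10)(4+\varepsilon)\ge4+\varepsilon/2$. An oracle call takes $O(m^2/\delta)$ operations for a generalized assignment constraint, and strongly polynomial time for two matroids \citep[Lemma~3.10 and Remark~3.11]{lim2026fef1}. The encoding length of the bids is bounded independently of the prices, and each weight $W_{ig}$ is a product of at most $R$ factors $1+\theta\pi^\tau_{ig}$. Hence all numbers have polynomial encoding length.
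\end{proof}

\section{Generalized Assignment Constraints with Small Sizes}
\label{sec:small}

When each budget has room for many goods, the factor $4$ can be brought close to $2$. No assumption on the values is needed, so a single good may still account for most of an agent's utility.

\begin{theorem}
\label{thm:small}
Consider nonnegative additive valuations under generalized assignment constraints. Let $\sigma\in(0,1]$ be such that $s_i(g)\le\sigma B_i$ whenever $v_i(g)>0$ and $s_i(g)\le B_i$. For all $\varepsilon,\eta\in(0,1)$, an allocation that is FEF1 and $(1-\eta)$-FEFx and has Nash welfare at least $\NSW^*/(2+4\sigma+\varepsilon)$ can be computed in time polynomial in the input length, $1/\varepsilon$, and $1/\eta$.
\end{theorem}

For $\sigma\ge1/2$, this follows from Corollary~\ref{cor:gap}, so let $\sigma<1/2$. Since $\NSW^*>0$, all budgets are positive, and we rescale the sizes so that $B_i=1$.

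The idea is to charge the highest bid after all, but to let each agent influence only the prices of a set of goods that she can almost accommodate. These sets come from a fractional solution. Let $Q$ be the polytope of fractional assignments $x$ such that $x_{ig}=0$ whenever $v_i(g)=0$, and
\[
\sum_{g\in M}s_i(g)x_{ig}\le1\quad\text{and}\quad\sum_{g\in M}x_{ig}\ge1\qquad\text{for every agent } i.
\]
Note that $y^*\in Q$. A good $g$ is \emph{split} in $x$ if $0<x_{ig}<1$ for some agent $i$.

\begin{lemma}
\label{lem:sparse}
In time polynomial in the input length and $1/\delta$, one can find $x\in Q$ with $\Psi(x)\ge\Psi(y^*)-5\delta n$ in which at most $2n$ goods are split.
\end{lemma}

\begin{proof}
For $x\in Q$, the derivative of $f_i(x,\lambda)$ with respect to $\ln\lambda$ is $1-\sum_gx_{ig}\min\{1,v_i(g)/\lambda\}$. It is continuous, nondecreasing in $\lambda$, and at most $1$. It is nonpositive at the smallest positive value $v_i^{\min}$ of agent $i$, and nonnegative at $v_i(M)$. Hence $\lambda$ minimizes $f_i(x,\cdot)$ if and only if
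\begin{equation}
\label{eq:water}
\sum_{g\in M}x_{ig}\min\{1,v_i(g)/\lambda\}=1,
\end{equation}
and some minimizer lies in $[v_i^{\min},v_i(M)]$. Let $\Lambda_i$ consist of the numbers $(1+\delta)^\ell v_i^{\min}$ for $\ell=0,1,\dots$, up to the first one that is at least $v_i(M)$. Rounding such a minimizer up to $\Lambda_i$ increases $f_i$ by at most $\ln(1+\delta)\le\delta$.

For fixed rational $\lambda$, the function $f_i(\cdot,\lambda)$ is affine. By approximating its coefficients, we can compute a rational affine function $\tilde f_i(\cdot,\lambda)$ that differs from it by at most $\delta$ on $Q$. Maximizing $\sum_i\min_{\lambda\in\Lambda_i}\tilde f_i(x,\lambda)$ over $Q$ is a linear program of polynomial size. Its objective lies between $\Psi(x)-\delta n$ and $\Psi(x)+2\delta n$, so an optimal solution $x'$ satisfies $\Psi(x')\ge\Psi(y^*)-3\delta n$.

Next, compute for each agent a rational solution $\lambda_i$ of~\eqref{eq:water} for $x'$; the left-hand side is piecewise linear in $1/\lambda$. Let $Q'$ consist of all $x\in Q$ that satisfy~\eqref{eq:water} with $\lambda=\lambda_i$ for every $i$. Then $x'\in Q'$, and $\Psi(x)=\sum_if_i(x,\lambda_i)$ on $Q'$. Compute a vertex $x$ of $Q'$ that maximizes $\sum_i\tilde f_i(x,\lambda_i)$. It satisfies $\Psi(x)\ge\Psi(x')-2\delta n\ge\Psi(y^*)-5\delta n$.

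We count the split goods in the manner of \citet{lenstra1990scheduling}. The constraints $\sum_gx_{ig}\ge1$ follow from~\eqref{eq:water} and can be omitted from the description of $Q'$, which leaves two constraints per agent. Let $d_g$ be the number of agents with $x_{ig}>0$. Let $e_g=1$ if $\sum_ix_{ig}=1$, and $e_g=0$ otherwise. A vertex has at most as many positive coordinates as there are tight constraints other than nonnegativity, so $\sum_g(d_g-e_g)\le2n$. Every term is nonnegative. The term of a split good is at least $1$, because such a good has $d_g\ge1$, and $d_g\ge2$ if $e_g=1$.
\end{proof}

The next lemma bounds the effect of a few goods in excess of the budget.

\begin{lemma}
\label{lem:excess}
Let $E$ be a set of goods, each of size at most $\sigma\le1/2$ for agent $i$, that becomes feasible for her after the deletion of $k$ goods. Then $v_i(E)\le(1+2\sigma k)\OPT_i(E)$.
\end{lemma}

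\begin{proof}
Start from the feasible set that remains after the deletion, and insert the $k$ goods one at a time. Suppose that inserting $g$ into the current feasible set $I$ exceeds the budget by $a:=s_i(I)+s_i(g)-1\in(0,\sigma]$. Arrange the goods of $I$ as consecutive arcs of a circle of circumference $s_i(I)\ge1-\sigma+a$, and discard those that meet a uniformly random arc of length $a$. The discarded goods have total size at least $a$, which makes room for $g$. Each good is discarded with probability at most
\[
\frac{\sigma+a}{1-\sigma+a}\le2\sigma,
\]
because the left-hand side is nondecreasing in $a$ and equals $2\sigma$ at $a=\sigma$. Some position of the arc therefore discards a value of at most $2\sigma v_i(I)\le2\sigma\OPT_i(E)$. After all insertions, we have a feasible subset of $E$ of value at least $v_i(E)-2\sigma k\OPT_i(E)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
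Let $\delta:=\min\{1/(2m),\eta/2,\varepsilon/40\}$, and take $x$ from Lemma~\ref{lem:sparse}. Run Algorithm~\ref{alg:auction}, with the oracles used in Corollary~\ref{cor:gap}, under the price rule
\[
p(g):=\max\{b_i(g):x_{ig}>0\},
\]
where an empty maximum is $0$. Then $\sum_i\sum_{g\in L}x_{ig}b_i(g)\le p(U)+p(C)$.

To bound $p(C)$ at the end of the auction, assign each good in $C$ of positive price to one agent who attains the maximum defining this price. Let $E_i$ be the set assigned to agent $i$, and let $k_i$ be the number of split goods in it. Then $E_i\subseteq D_i$ and $\sum_ik_i\le2n$. All goods in $E_i$ have positive value for $i$, and hence size at most $\sigma$. Those that are not split have $x_{ig}=1$, so together they fit within her budget. Lemma~\ref{lem:excess} and Theorem~\ref{thm:auction}(ii) give
\[
p(C)=\sum_{i\in N}b_i(E_i)\le\sum_{i\in N}\frac{1+2\sigma k_i}{\beta}\le\frac{(1+4\sigma)n}{\beta}.
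\]
Thus~\eqref{eq:certificate} holds with $y=x$, $c=1$, and $\rho=1+(1+4\sigma)/\beta$, where $2\le\rho\le(2+4\sigma)/\beta$. By Theorem~\ref{thm:auction}(iii), Lemma~\ref{lem:sparse}, and~\eqref{eq:relax},
\[
\frac{\NSW(\cA)}{\NSW^*}\ge\frac{\alpha^3e^{-5\delta}}{2+4\sigma}\ge\frac{1-8\delta}{2+4\sigma}\ge\frac{1}{2+4\sigma+\varepsilon},
\]
where the last step uses $8\delta(2+4\sigma+\varepsilon)\le40\delta\le\varepsilon$. Finally, Lemma~\ref{lem:complete} extends the fairness guarantees to the charity without lowering any utility, and $\beta\ge1-\eta$.
\end{proof}

\section{Limits on the Nash Welfare}
\label{sec:limits}

\citet{feldman2024tradeoffs} showed that, for additive valuations without constraints, partial allocations that are $\gamma$-approximately envy-free up to any good cannot guarantee more than a $1/(1+\gamma)$ fraction of the maximum Nash welfare. With sufficiently large budgets, their instances meet the hypothesis of Theorem~\ref{thm:small} for any $\sigma>0$. Hence no guarantee in that theorem can exceed $1/(2-\eta)$, and the theorem is optimal in the limit as $\sigma$, $\varepsilon$, and $\eta$ tend to zero.

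This argument uses the FEFx requirement. \citet[Theorem~5.5]{lim2026fef1} obtained the same barrier for a strong variant of FEF1, on instances where FEF1 itself costs nothing. Their chain construction, which goes back to \citet{barman2024subadditive}, can be modified to apply to FEF1 once general hereditary constraints are allowed.

\begin{proposition}
\label{prop:half}
For every $\varepsilon>0$, there is an instance with additive valuations, hereditary constraints, and $\NSW^*>0$ in which every allocation that is FEF1 between agents has Nash welfare at most $(1/2+\varepsilon)\NSW^*$.
\end{proposition}

\begin{proof}
Let $k$ be a positive integer and $a\in(0,1)$. The goods form disjoint groups $G_1,\dots,G_n$, where $|G_1|=1$ and $|G_i|=2k$ for $i\ge2$; put $G_{n+1}:=\varnothing$. Agent $i$ has value $a$ for each good in $G_i$, value $1$ for each good in $G_{i+1}$, and value $0$ for the others. Her feasible bundles are the subsets of $G_i$ and the subsets of $G_{i+1}$ with at most $k+1$ goods. Giving $G_i$ to agent $i$ shows that $\NSW^*\ge a(2k)^{1-1/n}$.

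Consider an allocation that is FEF1 between agents. Suppose that some agent $i$ holds more than $k$ goods of $G_i$, and take the smallest such $i$; then $i\ge2$. Any $k+1$ of these goods are feasible for agent $i-1$, so $u_{i-1}\ge k$. At most $k-1$ goods of $G_i$ lie outside $A_i$, so the bundle of agent $i-1$ must be a subset of $G_{i-1}$. As $a<1$, it contains more than $k$ goods, contrary to the choice of $i$.

Hence every utility is at most $k+1$, and the allocation attains at most a $(k+1)/(a(2k)^{1-1/n})$ fraction of $\NSW^*$. This is at most $1/2+\varepsilon$ if we take $a$ close to $1$, then $k$ large, and then $n$ large.
\end{proof}

An FEF1 allocation with half of the maximum Nash welfare always exists \citep[Corollary~5.3]{lim2026fef1}, so Proposition~\ref{prop:half} is tight.

\section{Conclusion}

We have shown that the oracles used to compute FEF1 allocations under hereditary constraints also suffice to attain a constant fraction of the maximum Nash welfare, and that this fraction approaches $1/4$ as the oracles become exact. No separate approximation algorithm is needed, because each unsuccessful run of the auction reveals how to improve its prices. Under generalized assignment constraints with small sizes, the same auction approaches the fraction $1/2$ that is the limit for nearly FEFx allocations.

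The main remaining question is where the best efficiently attainable fraction lies between $1/4$ and $1/2$. We have no lower bound that separates computation from existence, either in the oracle model or for generalized assignment constraints with arbitrary sizes. It would also be interesting to know how much Nash welfare FEF1 alone may cost under generalized assignment constraints, since the proof of Proposition~\ref{prop:half} relies on agents who cannot mix goods from two groups.

\end{document}
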